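# A Fourth-Power Law for Kickstarting Reinforcement Learning from a Privatized Policy Table

Claude

*Autonomous unpublished manuscript*

## Abstract

In privacy-preserving kickstarting, a teacher perturbs its policy before showing it to a student. We determine how much of the teacher's usefulness survives. Consider any finite Markov decision process in which the teacher's episodes last at most $H$ steps on average. Suppose that each state is perturbed once, independently, by nearly unbiased multiplicative noise of size $\sigma\le 1/10$. We prove that a return in $[0,1]$ changes by $O(\sigma H^{1/4})$ in root mean square. If the teacher reaches a goal with probability at least $1/2$, then the student reaches it within $\exp(O(1+\sigma^4H))$ episodes with probability $0.9$. Comparing trajectory distributions gives only $\sigma H^{1/2}$ and $\exp(O(1+\sigma^2H))$. Our bounds do not depend on the numbers of states or actions.

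When adjacent logit tables differ by $b\le\epsilon/30$ in $1$-norm, the bounds hold under $\epsilon$-differential privacy with $\sigma=3b/\epsilon$. For $\epsilon$ below a universal constant, both rates are optimal over all students and all mechanisms that see only the table. Under $2$-norm adjacency, Gaussian noise is optimal even among interactive mechanisms that know the dynamics, up to logarithmic factors in the error and in the exponent. The results also give the sharp dependence of the Dirichlet mechanism's error on the horizon, for policies bounded away from zero.

## 1 Introduction

A reinforcement learning agent that starts from scratch may need exponentially many episodes to see its first reward. Kickstarting [1] lets the agent consult a trained teacher, but the teacher's answers can reveal sensitive information. Gohari, Chen, Wu, Hale, and Topcu [2] therefore proposed to pass each answer through the Dirichlet mechanism. Their experiments show that the student still learns faster, and that the benefit shrinks with the privacy budget. They do not prove a guarantee for the student. The paper that introduced the mechanism [3] also closes by asking how accurate a privatized policy is in terms of accumulated reward.

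We study this question for teachers that answer any number of queries under one budget. The teacher perturbs its policy at a state the first time that state is queried, and it repeats the same answer afterwards. Revisits then cost no privacy, but they no longer average out the noise. Noise of size $\sigma$ costs about $\sigma^2$ in relative entropy per step, so one expects the demonstrations to become unreliable after $\sigma^{-2}$ steps. We show that they remain reliable for about $\sigma^{-4}$ steps.

Our first contribution is an inequality for arbitrary finite environments. Suppose that the teacher reaches a goal with probability $V$, and that its successful episodes last $T$ steps on average. Let $\tilde V$ be the success probability after independent, nearly unbiased noise of size $\sigma\le1/10$ is applied at each state. Theorem 1 states that

$$
3\log \mathbb E\big[\tilde V^{-1/3}\big]\le\Big(\sqrt{\log(1/V)}+20\sigma^2\sqrt T\Big)^2 .
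$$

A systematic error of size $\sigma$ would put $\sigma\sqrt T$ on the right. Thus frozen noise of size $\sigma$ behaves like a systematic error of size $\sigma^2$. The inequality bounds a negative moment, so it applies with high probability to the one policy that the student actually receives. We deduce guarantees for imitating the teacher and for learning to reach its goal.

Our second contribution is a set of matching lower bounds. They allow the student to know both the mechanism and the dynamics. The table summarizes the results for $\epsilon$-private mechanisms that see only the teacher's logits. Here $b$ is the $1$-norm adjacency radius, $\rho=b/\epsilon\le1/30$, and $\epsilon$ is below a universal constant.

| Worst case over teachers of horizon $H$ | From trajectory distributions | This paper |
|---|---|---|
| Error in a return in $[0,1]$, for $H\ge C$ | $O(\rho H^{1/2})$ | $\Theta(\min\{1,\rho H^{1/4}\})$ |
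| Total variation error over $K$ outcomes, for $H\ge C\log_2 K$ | $O(\rho H^{1/2})$ | $\Theta(\min\{1,\rho (H\log K)^{1/4}\})$ |
| Episodes to reach a goal that the teacher reaches with probability $1/2$, for $\rho^4H\ge C$ | $\exp(O(\rho^2H))$ | $\exp(\Theta(\rho^4H))$ |

In this setting, polynomially many episodes suffice exactly when $\epsilon$ is at least of order $b\,(H/\log H)^{1/4}$. For the Dirichlet mechanism with a large parameter $k$ and action probabilities bounded below by a constant, the same rates hold with $\rho=k^{-1/2}$.

## 2 Preliminaries

This section fixes the notation, the student's tasks, and the privacy model.

### 2.1 Notation

Let $[m]=\{1,\dots,m\}$. We write $\Delta_m$ for the probability simplex, and $\Delta_{m,\eta}$ for its elements whose entries are all at least $\eta$. Total variation distance, relative entropy, and entropy are denoted $\mathrm{TV}$, $\mathrm{KL}$, and $\mathrm{Ent}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

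### 2.2 Problem Statement

An *environment* consists of a finite state set $\mathcal S$, an action set $[m]$, a finite set $\mathcal O$ of terminal *outcomes*, an initial distribution on $\mathcal S$, and transition probabilities from $\mathcal S\times[m]$ to $\mathcal S\cup\mathcal O$. It is *deterministic* if its initial state and its transitions are. An episode $\omega$ runs until it reaches an outcome, and $|\omega|$ is its number of steps. States may be revisited.

A table of logits $\theta\in\mathbb R^{\mathcal S\times[m]}$ defines the policy $\pi(a\mid s)\propto e^{\theta(s,a)}$. Its *horizon* is $\mathbb E_\pi|\omega|$, and $d^\pi$ denotes the law of its outcome. We assume a horizon bound only for the teacher.

The student has one of two tasks.

- **Imitation.** The student must reproduce the teacher's outcome law. An error in total variation bounds the error in the return for every reward $r:\mathcal O\to[0,1]$.
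- **Goal reaching.** There is an unknown goal $\mathcal G\subseteq\mathcal O$. After each episode, the student learns whether it ended in $\mathcal G$. We count the episodes up to the first success.

We call a teacher *$H$-competent* if its horizon is at most $H$ and $d^\pi(\mathcal G)\ge1/2$. Without demonstrations, goal reaching can take $2^{\Omega(H)}$ episodes even when such a teacher exists. A binary tree with one rewarding leaf is an example.

### 2.3 Differential Privacy

**Definition 1 (adjacency).** Fix $b>0$ and $p\in\{1,2\}$. Two tables are *$p$-adjacent* if $\|\theta-\theta'\|_p\le b$, where the norm runs over all state-action pairs.

**Definition 2 (differential privacy [4]).** A mechanism $M$ is $(\epsilon,\delta)$-private if, for all adjacent $\theta,\theta'$ and all events $E$,
$$\mathbb P(M(\theta)\in E)\le e^\epsilon\,\mathbb P(M(\theta')\in E)+\delta .$$
An interactive mechanism must satisfy this for its whole transcript, against every fixed strategy of the student.

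A mechanism is *oblivious* if it makes one release whose law depends only on $\theta$. Throughout, $\rho=b/\epsilon$.

The model of [2] protects observations that are fed to a Lipschitz network. If $\theta(s,\cdot)$ is an $L$-Lipschitz function of an observation $X_s$, then moving the whole collection $(X_s)_s$ by $b/L$ in Euclidean norm gives a $2$-adjacent table. Definition 1 also protects training records whenever changing one record moves the table by at most $b$. That is a separate property of the training procedure.

## 3 Privacy-Preserving Teachers

We describe the teacher's mechanisms and then prove the main inequality. It needs only two moment conditions on the noise.

**Definition 3 ($\sigma$-perturbation).** A random policy $\tilde\pi$ is a *$\sigma$-perturbation* of $\pi$ if $\tilde\pi(a\mid s)\propto\pi(a\mid s)\,\xi_{s,a}$, where the positive random vectors $\xi_s$ are independent across states and, for all $s$ and $a$,

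$$
|\mathbb E\xi_{s,a}-1|\le\sigma^2,\qquad \mathbb E\big(\xi_{s,a}-\xi_{s,a}^{-1}\big)^2\le\sigma^2. \tag{1}
$$

**Lemma 1.** *Each of the following, applied independently at every state, is a $\sigma$-perturbation.*

1. *Adding Laplace noise of scale $w\le1/30$ to every logit, with $\sigma=3w$.*
2. *Adding Gaussian noise of standard deviation $w\le1/30$ to every logit, with $\sigma=3w$.*
3. *The Dirichlet mechanism $\tilde\pi(\cdot\mid s)\sim\mathrm{Dirichlet}(k\pi(\cdot\mid s))$, with $\sigma^2=8/(k\eta)$, if all rows lie in $\Delta_{m,\eta}$ and $k\eta\ge4$.*

The proof is in the Appendix. By the standard calibrations [4], the first mechanism is $(\epsilon,0)$-private under $1$-adjacency when $w=\rho$. The second is $(\epsilon,\delta)$-private under $2$-adjacency when $\epsilon<1$ and $w>\rho\sqrt{2\log(1.25/\delta)}$.

The teacher need not generate the whole table. It can draw a row when that row is first requested and store it. The transcript then has the law of a post-processing of the full release, so one budget covers all adaptive queries.

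Fix a goal that is reached with positive probability. For a policy $\nu$ with positive entries and a time penalty $\lambda>0$, define

$$
V_\lambda(\nu)=\mathbb E_\nu\big[e^{-\lambda|\omega|};\ \omega\text{ ends in }\mathcal G\big],\qquad u(\nu,\lambda)=-\log V_\lambda(\nu).
$$

Equivalently, $V_\lambda$ is the success probability when each step is survived with probability $e^{-\lambda}$. The function $u$ is nonnegative, and it is increasing and concave in $\lambda$. We write $\nabla u$ for its gradient in the logits and $\nabla_su$ for the block belonging to state $s$.

The first step is that $V_\lambda$ depends on one row in a simple way, however often that state is visited.

**Lemma 2.** *Fix $\nu$, $\lambda$, and $s$. There are $p,q\in\Delta_m$ such that reweighting row $s$ by any positive vector $\xi$ multiplies $V_\lambda$ by $\langle p,\xi\rangle/\langle q,\xi\rangle$. At the reweighted policy, $\nabla_su=q^\xi-p^\xi$, where $p^\xi_a=p_a\xi_a/\langle p,\xi\rangle$ and $q^\xi$ is defined likewise.*

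*Proof.* Use the survival interpretation. Let $h$ be the probability of reaching $s$, and let $V'$ be the probability of succeeding without visiting $s$. After action $a$ is played at $s$, let $r_a$ be the probability of succeeding without returning to $s$. Let $e_a\ge1-e^{-\lambda}$ be the probability of never returning. None of these quantities depends on row $s$.

If that row is $w$, the success probability $v$ from $s$ satisfies $v=\sum_aw_a(r_a+(1-e_a)v)$. Hence

$$
V_\lambda=V'+h\frac{\langle r,w\rangle}{\langle e,w\rangle}=\frac{\langle V'e+hr,\,w\rangle}{\langle e,w\rangle}.
$$

This expression is unchanged when $w$ is rescaled. Take $p_a\propto(V'e_a+hr_a)\nu(a\mid s)$ and $q_a\propto e_a\nu(a\mid s)$. Differentiating in $\log\xi_a$ gives the gradient. ∎

The second step bounds the effect of noise in one row by $\sigma^2$ times the norm of that row's gradient.

**Lemma 3.** *Let $\xi$ satisfy (1) with $\sigma\le1/10$. Let $p,q\in\Delta_m$, $P=\langle p,\xi\rangle$, $Q=\langle q,\xi\rangle$, and $\beta\in(0,1]$. Then*

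$$
\mathbb E(Q/P)^\beta\le1+2\beta\sigma^2\|p-q\|_1, \tag{2}
$$

$$
\mathbb E\big[(Q/P)^\beta\,\|p^\xi-q^\xi\|_1\big]\ge\tfrac17\|p-q\|_1. \tag{3}
$$

*Proof.* The function $(x-1/x)^2$ is convex on $(0,\infty)$, and it dominates both $(x-1)^2$ and $(1/x-1)^2$. Hence every fixed convex combination $X$ of the $\xi_a$ satisfies

$$
|\mathbb EX-1|\le\sigma^2,\qquad\mathbb E(X-1)^2\le\sigma^2,\qquad\mathbb E(1/X-1)^2\le\sigma^2 .
$$

We may assume that $t=\frac12\|p-q\|_1$ is positive. Put $A=\langle(p-q)_+,\xi\rangle/t$ and $B=\langle(q-p)_+,\xi\rangle/t$. Then $A,B,P,Q$ are such convex combinations, and $Q-P=t(B-A)$. By Cauchy–Schwarz,

$$
\mathbb E[Q/P]-1=t\,\mathbb E[B-A]+t\,\mathbb E[(B-A)(1/P-1)]\le4t\sigma^2 .
$$

Since $x^\beta\le1+\beta(x-1)$, this proves (2).

By Chebyshev's inequality, all four variables lie in $[2/3,4/3]$ with probability at least $1-36\sigma^2\ge0.64$. On that event $(Q/P)^\beta\ge1/2$. If also $P\le Q$, then

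$$
\tfrac12\|p^\xi-q^\xi\|_1=\sum_a\xi_a(p_a/P-q_a/Q)_+\ge tA/Q\ge t/2 .
$$

The case $Q\le P$ is symmetric. Since $0.64/4>1/7$, this proves (3). ∎

The third step bounds the sum of the gradient norms over all states.

**Lemma 4.** *For every positive policy and every $\lambda>0$, we have $\|\nabla u\|_1\le\sqrt{2u\,\partial_\lambda u}$.*

*Proof.* Let $\mathbb P^*$ give each successful episode the mass $\mathbb P_\nu(\omega)e^{-\lambda|\omega|}/V_\lambda$. Then $\partial_\lambda u=\mathbb E^*|\omega|$. For a table $g$ with entries $\pm1$, set

$$
W=\sum_{j<|\omega|}\Big(g(s_j,a_j)-\sum_a\nu(a\mid s_j)g(s_j,a)\Big).
$$

This is the derivative of $\log\mathbb P_\nu(\omega)$ in direction $g$, so $-\langle g,\nabla u\rangle=\mathbb E^*W$. Termwise differentiation is valid because $|W|\le2|\omega|$ and $\lambda>0$.

Under $\mathbb P_\nu$, each summand has conditional mean zero and lies in an interval of length $2$ determined by the past. Hoeffding's lemma and Fatou's lemma give, for $z>0$,
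$$\mathbb E_\nu\big[e^{zW-z^2|\omega|/2};\ |\omega|<\infty\big]\le1 .$$
Therefore $\mathbb E^*e^{zW-z^2|\omega|/2}\le e^u$. By Jensen's inequality, $\mathbb E^*W\le u/z+z\,\partial_\lambda u/2$. Minimize over $z$ and maximize over $g$. ∎

One difficulty remains. Noise can create traps, so the perturbed policy may take far longer than the teacher. We handle this by switching the noise on gradually while removing the time penalty.

**Theorem 1.** *Suppose that $\pi$ reaches $\mathcal G$ with probability $V>0$, and let $T=\mathbb E_\pi[\,|\omega|\mid\omega\text{ ends in }\mathcal G\,]$. Let $\tilde\pi$ be a $\sigma$-perturbation with $0<\sigma\le1/10$, and let $\tilde V=d^{\tilde\pi}(\mathcal G)$. Then*

$$
\mathbb E\log(1/\tilde V)\ \le\ 3\log\mathbb E\big[\tilde V^{-1/3}\big]\ \le\ \Big(\sqrt{\log(1/V)}+20\sigma^2\sqrt T\Big)^2 . \tag{4}
$$

*Proof.* The first inequality is Jensen's. For $\tau\in[0,1]$, let $\pi^\tau$ use each perturbed row independently with probability $\tau$, and the original row otherwise. For $\lambda>0$ and $\beta\in(0,1)$, put

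$$
F=e^{\beta u(\pi^\tau,\lambda)},\qquad\Phi(\tau,\lambda,\beta)=\mathbb EF .
$$

We first check regularity. Some successful episode of positive probability repeats no state. Its probability under $\pi^\tau$ is a constant times a product of independent action probabilities. Each of these has an integrable reciprocal, by (1) and Cauchy–Schwarz. Thus $\mathbb Ee^u<\infty$. Concavity gives $0\le\partial_\lambda u\le u/\lambda$. By dominated convergence, $\Phi$ is continuously differentiable, and we may differentiate under the expectation in $\lambda$ and $\beta$.

In $\tau$, the function $\Phi$ is a polynomial, and

$$
\partial_\tau\Phi=\sum_s\mathbb E\big[F^{s,1}-F^{s,0}\big].
$$

Here $F^{s,1}$ and $F^{s,0}$ are the values of $F$ with row $s$ perturbed and unperturbed.

Condition on all rows other than $s$, and take $p,q$ from Lemma 2 with row $s$ unperturbed. Then $F^{s,1}=F^{s,0}(Q/P)^\beta$. By (2), the conditional mean of $F^{s,1}-F^{s,0}$ is at most $2\beta\sigma^2F^{s,0}\|p-q\|_1$. By (3), the conditional mean of $F\|\nabla_su\|_1$ is at least

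$$
(1-\tau+\tau/7)\,F^{s,0}\|p-q\|_1\ge\tfrac17F^{s,0}\|p-q\|_1 .
$$

Sum over $s$ and apply Lemma 4:

$$
\partial_\tau\Phi\le14\beta\sigma^2\,\mathbb E\big[F\|\nabla u\|_1\big]\le20\beta\sigma^2\,\mathbb E\big[F\sqrt{u\,\partial_\lambda u}\big].
$$

For any $x\in(0,1]$, we have $20\sigma^2\sqrt{u\,\partial_\lambda u}\le xu+100\sigma^4\partial_\lambda u/x$. Hence

$$
\partial_\tau\Phi\le x\beta\,\partial_\beta\Phi+\frac{100\sigma^4}{x}\,\partial_\lambda\Phi .
$$

It follows that, for any $\lambda_1>0$, the function $\Phi$ is nonincreasing along the curve

$$
\beta(\tau)=\tfrac13e^{x(1-\tau)},\qquad\lambda(\tau)=\lambda_1+\frac{100\sigma^4(1-\tau)}{x}.
$$

The curve is admissible because $\beta(\tau)\le e/3<1$.

At $\tau=1$ we have $\Phi\ge\mathbb E\tilde V^{-1/3}$. At $\tau=0$, Jensen's inequality gives $u(\pi,\lambda)\le u_0+\lambda T$, where $u_0=\log(1/V)$. Let $\lambda_1\downarrow0$ and write $y=10\sigma^2\sqrt T$. Using $e^x\le1+2x$, we obtain

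$$
3\log\mathbb E\tilde V^{-1/3}\le e^x\big(u_0+y^2/x\big)\le u_0+2xu_0+y^2/x+2y^2 .
$$

With $x=\min\{1,y/\sqrt{u_0}\}$, the right side is at most $(\sqrt{u_0}+2y)^2$. ∎

## 4 Kickstarted Students

We now apply Theorem 1 to a student that follows the released policy. This student needs no model of the environment.

**Theorem 2.** *Let $\pi$ have horizon at most $H$, and let $\tilde\pi$ be a $\sigma$-perturbation with $\sigma\le1/10$. Then*

$$
\mathbb E\,\mathrm{KL}(d^\pi\,\|\,d^{\tilde\pi})\le40\sigma^2\sqrt{H\,\mathrm{Ent}(d^\pi)}+400\sigma^4H. \tag{5}
$$

*If there are at most $K$ outcomes, where $K\ge2$, then*

$$
\big(\mathbb E\,\mathrm{TV}(d^\pi,d^{\tilde\pi})^2\big)^{1/2}\le5\sigma\,(H\log_2K)^{1/4}. \tag{6}
$$

*For any number of outcomes and any fixed reward $r:\mathcal O\to[0,1]$, the return changes by at most $5\sigma H^{1/4}$ in root mean square.*

*Proof.* The environment is finite and the policies have the same support, so $\tilde\pi$ also terminates almost surely. Apply Theorem 1 to each outcome $o$ with $d^\pi(o)>0$. If $T_o$ is the teacher's mean duration given $o$, then

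$$
\mathbb E\log\frac{d^\pi(o)}{d^{\tilde\pi}(o)}\le40\sigma^2\sqrt{T_o\log(1/d^\pi(o))}+400\sigma^4T_o .
$$

Average over $o\sim d^\pi$. Cauchy–Schwarz and $\sum_od^\pi(o)T_o\le H$ give (5).

Put $z=\sigma^2\sqrt{H\log_2K}$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}^2\le\min\{1,17z+200z^2\}\le25z$, which is (6).

For the last claim, replace every transition to $o$ by a transition to "success" with probability $r(o)$ and to "failure" otherwise. Then apply (6) with $K=2$. ∎

**Remark.** Consider a discounted problem with discount factor $\gamma$ and rewards $r(s,a)\in[0,1]$. End the episode after each action with probability $1-\gamma$, and take the last state-action pair as the outcome. Then $H=(1-\gamma)^{-1}$, and $d^\pi$ is the normalized occupancy measure. Theorem 2 bounds the root mean square error of the unnormalized discounted return by $5\sigma(1-\gamma)^{-5/4}$. For the Dirichlet mechanism with $k\eta\ge800$, this is at most $15(k\eta)^{-1/2}(1-\gamma)^{-5/4}$.

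When $\sigma^4H$ is large, imitation can fail, but the demonstrations still shorten exploration.

**Theorem 3.** *Let $\pi$ be $H$-competent, and let $\tilde\pi$ be a $\sigma$-perturbation with $\sigma\le1/10$. For $\zeta\in(0,1/2)$, put*
$$q=\zeta^3\exp(-6-1600\sigma^4H).$$
*Let the student run $\tilde\pi$ for $\lceil(2/q)\log(1/\zeta)\rceil$ episodes, abandoning each after $\lceil H\log(2/q)\rceil$ steps. With probability at least $1-2\zeta$, it reaches the goal. In a deterministic environment, it then obtains a policy that always reaches the goal without further demonstrations.*

*Proof.* The teacher's mean duration given success is at most $2H$. Consider the environment in which each step is survived with probability $e^{-1/H}$. By concavity of $u$ in $\lambda$, the teacher's conditional duration there is still at most $2H$, and $u(\pi,1/H)\le\log2+2<3$.

In that environment, the right side of (4) is therefore at most $6+1600\sigma^4H$. By Markov's inequality, $V_{1/H}(\tilde\pi)\ge q$ with probability at least $1-\zeta$.

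Episodes longer than $H\log(2/q)$ contribute at most $q/2$ to $V_{1/H}$. So each truncated episode in the original environment succeeds with probability at least $q/2$. Given $\tilde\pi$, the episodes are independent, and all of them fail with probability at most $\zeta$.

In a deterministic environment, the student erases the loops of its successful episode and replays the remaining actions. ∎

## 5 Lower Bounds for Privacy-Aware Students

The student in Section 4 makes no attempt to correct for the noise. We show that no other student improves on its worst-case rates. Throughout this section, $0\le\delta\le\epsilon$ and $\rho=b/\epsilon\le1$.

Adjacent inputs of a private mechanism have output laws within $1-e^{-\epsilon}+\delta\le2\epsilon$ in total variation. Chaining $\lfloor\kappa/(2\epsilon)\rfloor$ adjacent steps shows that, for $\epsilon\le\kappa/2$,

$$
\|\theta-\theta'\|_p\le\kappa\rho/4\quad\Longrightarrow\quad\mathrm{TV}(M(\theta),M(\theta'))\le\kappa. \tag{7}
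$$

Our environments are built from *corridors*. A corridor has sites $1,\dots,2n-1$, an entrance at site $n$, and exits $0$ and $2n$. The two actions move left and right. The teacher's log-odds of moving right at site $i$ are $\alpha x_i$, where $x_i\in\{\pm1\}$. Set $S_j=\alpha\sum_{i\le j}x_i$ for $0\le j<2n$. Let $\mu(x)$ be the probability of the right exit minus that of the left exit.

**Lemma 5.** *For two sign vectors, $|\mu(x)-\mu(x')|\le\max_j|S_j-S_j'|$. If $n\alpha^2\le1$ and $x$ is uniform, then $\mu$ has a symmetric law, the mean exit time averaged over $x$ is at most $Cn^2$, and $v=\mathbb E\mu^2$ satisfies*
$$cn\alpha^2\le v\le Cn\alpha^2,\qquad\mathbb E\mu^4\le Cv^2 .$$

The proof is in the Appendix. A corridor of length $\alpha^{-2}$ thus turns differences of size $\alpha$ into a constant bias within about $\alpha^{-4}$ steps. The next lemma shows that the private signs nearly coincide with signs about which the student knows nothing.

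**Lemma 6.** *Let $z$ be uniform on $\{\pm1\}^N$. Let $Y$ be a randomized function of $z$ whose law changes by at most $\kappa$ in total variation when any one sign is flipped. There is a coupled uniform vector $z'$, independent of $Y$, with $\mathbb P(z_s\ne z_s')\le\kappa/2$ for every $s$.*

*Proof.* Put $m_s=\mathbb E[z_s\mid Y,z_{<s}]$. If $z_s$ has the sign of $m_s$, flip it with probability $|m_s|/(1+|m_s|)$, using a fresh coin. Otherwise keep it. Call the result $z'_s$.

Given $(Y,z_{<s},z'_{<s})$, the sign $z'_s$ is fair. Hence $z'$ is uniform and independent of $Y$. The flip probability is $\frac12\mathbb E|m_s|$. Finally, $\mathbb E|m_s|$ is the total variation distance between the laws of $(Y,z_{<s})$ given $z_s=1$ and given $z_s=-1$, which is at most $\kappa$. ∎

**Theorem 4.** *There are universal $c,C>0$ with the following property. Let $\epsilon\le c$. Fix an oblivious mechanism that is $(\epsilon,\delta)$-private under $1$-adjacency, and a student that sees its entire output and knows the environment.*

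*(a) If $\rho^4H\ge C$, there are a deterministic two-action environment, a goal, and an $H$-competent teacher for which the student succeeds within $\exp(c\rho^4H)$ episodes with probability less than $1/2$.*

*(b) If $K\ge2$ and $H\ge C\log_2K$, there are a deterministic two-action environment with at most $K$ outcomes and a teacher of horizon at most $H$ for which the student's estimate $\hat d$ of $d^\pi$ satisfies*
$$\mathbb E\,\mathrm{TV}(d^\pi,\hat d)\ge c\min\{1,\rho(H\log_2K)^{1/4}\}.$$

In particular, (b) applies when $\hat d$ is the outcome law of the student's policy.

*Proof.* Let $\kappa$ be a small universal constant, fixed below, and put $\alpha=\kappa\rho/8$.

**The random instance.** Place a corridor at every internal node of a complete binary tree of depth $D$. Its exits lead to the entrances of its children, or to leaves. Episodes start at the root's entrance, and the leaves are the outcomes.

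Label the $N$ sites by a uniformly random bijection with $\mathcal S=[N]$. Name the actions $\pm1$. Choose independent uniform signs $o_s$, and let action $o_s$ move right at state $s$.

Independently, choose uniform signs $z_s$, and set $\theta(s,+1)=\alpha z_s$ and $\theta(s,-1)=0$. The corridor signs are then $x_s=o_sz_s$.

Let $Y=M(\theta)$. Flipping one $z_s$ moves $\theta$ by $\kappa\rho/4$, so (7) and Lemma 6 provide a vector $z'$. Since $M$ is oblivious, the environment is independent of $(z,z',Y)$. Therefore $z'$ is independent of $Y$ and the environment together.

Let $\mu_g$ and $\mu'_g$ be the biases of corridor $g$ under $z$ and $z'$. Let $N_g$ count its sites at which $z$ and $z'$ differ. Condition on $z$, $z'$, and the labeling, so that only $o$ remains random. The pairs $(\mu_g,\mu_g')$ are then independent across corridors, and each coordinate has the law in Lemma 5. That lemma and Doob's maximal inequality give

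$$
e_g:=\mathbb E_o(\mu_g-\mu_g')^2\le16\alpha^2N_g. \tag{8}
$$

For a leaf $\ell$ and a corridor $g$ on its path, let $y_g=\pm1$ indicate the exit that leads toward $\ell$. Sums and products over $g$ below run along this path. Each corridor that the teacher enters has signs independent of its earlier trajectory. Hence its horizon, averaged over instances, is at most $Cn^2D$.

**Part (a).** Take $n=\lfloor\alpha^{-2}\rfloor$. Then $v\ge v_0$ for a universal $v_0>0$ that does not depend on $\kappa$. Take $D=\lfloor H/(C_1n^2)\rfloor$ for a large constant $C_1$. Define

$$
\mathcal G=\Big\{\ell:\sum_gy_g\mu_g\ge vD/2\Big\},\qquad\mathcal G'=\Big\{\ell:\sum_gy_g\mu'_g\ge vD/4\Big\}.
$$

The goal is $\mathcal G$. Under the joint law of the instance and the teacher's episode, the terms $y_g\mu_g$ are independent, lie in $[-1,1]$, and have mean $v$. By Hoeffding's inequality, the teacher's average failure probability is at most $e^{-v^2D/8}$. By Markov's inequality, the teacher is $H$-competent with probability at least $0.9$ once $C_1$ and $D$ are large.

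We next show that $\mathcal G\subseteq\mathcal G'$ with high probability. With probability at least $0.95$, the vectors $z$ and $z'$ differ in at most $10\kappa N$ places. Condition on such a pair. Any $j$ distinct sites all receive differing labels with probability at most $(10\kappa)^j$. So every set $J$ of corridors satisfies
$$\mathbb E\prod_{g\in J}N_g\le(20\kappa n)^{|J|}.$$

Call $g$ *bad* if $|\mu_g-\mu_g'|>v/8$. By (8), Chebyshev's inequality, and independence given the labeling,

$$
\mathbb P(\text{all }g\in J\text{ are bad})\le\big(1024\alpha^2/v^2\big)^{|J|}(20\kappa n)^{|J|}\le(C\kappa)^{|J|}.
$$

There are $2^D$ paths, and each has $2^D$ subsets. Thus some path contains at least $vD/16$ bad corridors with probability at most $4^D(C\kappa)^{v_0D/16}$. This is at most $2^{-D}$ when $\kappa$ is small enough. Otherwise the two sums differ by at most $vD/8+2vD/16=vD/4$ on every path, and $\mathcal G\subseteq\mathcal G'$.

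Now run the student for $R$ episodes and report failure after each one. This run agrees with the real one up to the first success. The leaves it visits depend only on $Y$, the environment, and the student's coins. Given these, the $\mu'_g$ are independent and symmetric. By Hoeffding's inequality, each visited leaf lies in $\mathcal G'$ with probability at most $e^{-v^2D/32}$. The student's average success probability is therefore at most

$$
0.05+2^{-D}+R\,e^{-v_0^2D/32}.
$$

If it succeeded with probability at least $1/2$ for every competent teacher, this average would be at least $0.45$. For large $D$, that forces $R\ge\frac14e^{v_0^2D/32}$. Since $D\ge c\rho^4H$ when $\rho^4H$ is large, (a) follows.

**Part (b).** Take

$$
D=\min\{\lfloor\log_2K\rfloor,\lfloor\alpha^{-2}\rfloor\},\qquad n=\min\Big\{\big\lfloor\sqrt{H/(C_1D)}\big\rfloor,\big\lfloor1/(D\alpha^2)\big\rfloor\Big\}.
$$

Both are at least $1$. Put $t^2=Dv$. Since $Dn\alpha^2\le1$, Lemma 5 gives $t^2\le C$. Considering which term attains each minimum also gives

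$$
t^2\ge c\min\big\{1,\ \alpha^2\sqrt{H\log_2K/C_1}\big\}. \tag{9}
$$

Fix a leaf $\ell$. Put $\Lambda=\prod_g(1+y_g\mu_g)=2^Dd^\pi(\ell)$, and define $\Lambda'$ in the same way from $\mu'$. By independence and symmetry, $\mathbb E\Lambda'=1$, $\operatorname{Var}\Lambda'=(1+v)^D-1\ge t^2$, and

$$
\begin{aligned}
\mathbb E(\Lambda'-1)^4&=(1+6v+\mathbb E\mu^4)^D-4(1+3v)^D+6(1+v)^D-3\\
&=D\,\mathbb E\mu^4+O(t^4)\le Ct^4 .
\end{aligned}
$$

Apply the Paley–Zygmund inequality to the squared difference of two independent copies of $\Lambda'$. The copies differ by at least $t$ with probability at least $2c_1$, where $c_1>0$ depends on neither $\kappa$ nor $C_1$. Hence $\mathbb P(|\Lambda'-w|\ge t/2)\ge c_1$ for every real $w$. Given $Y$, the environment, and the student's coins, the law of $\Lambda'$ is unchanged. So

$$
\mathbb P\big(|\Lambda'-2^D\hat d(\ell)|\ge t/2\big)\ge c_1. \tag{10}
$$

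On the other hand,

$$
\mathbb E_o(\Lambda-\Lambda')^2=2(1+v)^D-2\prod_g(1+v-e_g/2)\le(1+v)^D\sum_ge_g,
$$

because every factor in the product lies in $[0,1+v]$. By (8) and $\mathbb EN_g\le\kappa n$, we get $\mathbb E(\Lambda-\Lambda')^2\le C\kappa t^2$.

Choose $\kappa$ so that $\mathbb P(|\Lambda-\Lambda'|>t/4)\le c_1/4$. Choose $C_1$ so that the teacher's horizon exceeds $H$ with probability at most $c_1/4$. By (10), with probability at least $c_1/2$, the horizon is at most $H$ and $|d^\pi(\ell)-\hat d(\ell)|\ge2^{-D}t/4$. Summing over leaves gives

$$
\mathbb E\big[\mathrm{TV}(d^\pi,\hat d);\ \text{horizon}\le H\big]\ge c_1t/16 .
$$

Together with (9), this proves (b). ∎

**Remark.** The proof uses privacy only to verify the hypothesis of Lemma 6. Consider the Dirichlet mechanism with $k\ge4$, and put $p=1/(1+e^{-\alpha})$ with $\alpha\le1$. Flipping one sign exchanges $\mathrm{Beta}(kp,k(1-p))$ and $\mathrm{Beta}(k(1-p),kp)$. Their relative entropy is
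$$k(2p-1)\big(\psi(kp)-\psi(k(1-p))\big)\le Ck\alpha^2,$$
where $\psi$ is the digamma function and we used $\psi'(x)\le2/x$ for $x\ge1$. By Pinsker's inequality, the hypothesis holds with $\alpha=c\kappa/\sqrt k$. Thus Theorem 4 holds for this mechanism with $\rho=k^{-1/2}$ and rows in $\Delta_{2,1/4}$.

For fixed $\eta\le1/4$ and $k\eta\ge800$, the Dirichlet mechanism's worst-case error in the return is therefore $\Theta(\min\{1,H^{1/4}/\sqrt k\})$ for $H\ge C$. The worst-case number of episodes is $\exp(\Theta(H/k^2))$ for $H\ge Ck^2$.

Under Euclidean adjacency, the restriction to oblivious mechanisms can be removed.

**Theorem 5.** *Let $\epsilon\le1/20$. Fix any student and any mechanism that is $(\epsilon,\delta)$-private under $2$-adjacency. Both may know the environment, and they may interact. The mechanism learns about the goal only through $\theta$ and the student's messages.*

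*(a) If $\rho^4H\ge C$, there are a deterministic environment, a goal, and an $H$-competent teacher for which success with probability $1/2$ requires at least $\exp\big(c\rho^4H/\log^3(\rho^4H)\big)$ episodes.*

*(b) If $H\ge1$, there are a deterministic environment, a reward, and a teacher of horizon at most $H$ for which the student's estimate of the teacher's return has mean error at least $c\min\{1,\rho H^{1/4}\}$.*

*Proof.* Use the same tree with a fixed labeling and with action $+1$ always moving right. Give all sites of corridor $g$ one common sign $z_g$, chosen uniformly and independently across corridors.

The teacher leaves a corridor against its sign with probability $1/(1+e^{\alpha n})$. By Wald's identity, for $\alpha\le1$ its mean exit time is
$$n\tanh(\alpha n/2)/\tanh(\alpha/2)\le\min\{n^2,3n/\alpha\}.$$
Flipping $z_g$ moves the table by at most $3\alpha\sqrt n$ in $2$-norm. If $\alpha\sqrt n\le\rho/120$, then by (7) the flip changes the law of the transcript by at most $1/10$.

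(a) Put $L=\log(2D)$, $n=\lceil(120L/\rho)^2\rceil$, and $\alpha=L/n$. Let the goal be the leaf $W$ reached by following the signs. The teacher succeeds with probability at least $1/2$, and its horizon is at most $CDL^3/\rho^4$. It is therefore $H$-competent for some $D\ge c\rho^4H/\log^3(\rho^4H)$.

Let $Y$ be the student's view when every episode is reported as a failure. The first $j-1$ turns of $W$ determine a corridor, and its sign is the $j$th turn. Given those turns, the two possible laws of $Y$ are within $1/10$. The information in bits that an observation carries about a fair bit is at most this distance. Hence $I(W;Y)\le D/10$ bits.

By Fano's inequality for lists, $2^{D/2}$ episodes find $W$ with probability at most $(D/10+1)/(D/2)$. This is less than $1/2$ for $D\ge7$.

(b) Take $D=1$, $n=\lfloor\sqrt H\rfloor$, and $\alpha=\rho/(120\sqrt n)$, and reward the right exit. The two possible teachers have returns that differ by $\tanh(\alpha n/2)\ge c\min\{1,\rho H^{1/4}\}$. Their transcripts are within $1/10$. For one of them, the mean error is therefore at least $0.45$ times this difference. ∎

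Gaussian logit noise of standard deviation at most $1/30$ matches these bounds through Theorems 2 and 3. The gap is a factor $O(\sqrt{\log(1/\delta)})$ in (b), and a factor $O(\log^2(1/\delta)\log^3(\rho^4H))$ in the exponent in (a).

## 6 Conclusions and Discussions

Within the stated ranges, the worst-case cost of privatizing a policy table is governed by $H(b/\epsilon)^4$. When this quantity is small, a student that follows the demonstrations nearly matches the teacher's return. When it is large, it gives the logarithm of the number of episodes needed to reach the goal. In deterministic environments, the student then does at least as well as the teacher and no longer needs it. This agrees with the behavior observed in [2].

The results have several limits.

- The noise must be independent across Markov states. Theorem 1 does not apply when distinct states share one noisy answer.
- Privacy is defined on the logit table. Protecting training records requires a sensitivity bound for training, which may be large for deep networks.
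- In stochastic environments, Theorem 3 guarantees a first success but not a policy that succeeds reliably.
- The lower bounds assume small $\epsilon$. Under $1$-adjacency, they do not cover mechanisms that use the dynamics or adapt to queries.
- The constants are not optimized. The worst-case optimality of a simple student does not rule out gains from privacy-aware training on particular tasks.

## 7 Related Works

The teacher-student setting comes from [2]. There, each answer is perturbed afresh and the answers degrade as the budget is spent. We instead store one answer per state, as in the permanent randomized response of [5].

Gohari, Hale, and Topcu [6] bound the cost of planning with Dirichlet-privatized transitions. Fallin et al. [7] and Benvenuti et al. [8] bound the change in the stationary distribution of a privatized chain. The bound in [8, Theorem 4] is proportional to a norm of the fundamental matrix, which can grow linearly with the chain's time scale. The simulation lemma [9] is also linear in the horizon. Variance arguments [10] and trajectory-level comparisons [11] lead to a square-root dependence. Entrywise perturbation bounds [12] avoid the horizon but grow with the number of states. We know of no earlier fourth-root bound for privatized policies, and of no earlier characterization of the student's episode count.

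A policy with stored noise is a random walk in a random environment. The one-row formula in Lemma 2 is classical in that subject. It underlies Kalikow's auxiliary walk [13], which describes the exit law averaged over the environment, and Sabot's expansions at weak disorder [14]. The idea that independent noise acts at second order on such averages belongs to that literature. An average can be dominated by rare environments, however, whereas Theorem 1 controls typical ones on an arbitrary finite graph.

Our corridors are segments of Sinai's walk [15]. Varying an exponent along an interpolation follows Gross's approach to hypercontractivity [16], and Lemma 6 is a sequential coupling in the style of Marton [17]. Search with permanently noisy advice has been studied on trees [18], and imitation of noisy experts has been studied for known policy classes [19].

## 8 Appendix

**Proof of Lemma 1.** For logit noise $Z$, take $\xi=e^Z$. In the Laplace case,
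$$\mathbb E\xi-1=\frac{w^2}{1-w^2},\qquad\mathbb E(\xi-1/\xi)^2=\frac{8w^2}{1-4w^2}.$$
In the Gaussian case, these quantities are $e^{w^2/2}-1$ and $2(e^{2w^2}-1)$. All four are at most $9w^2$ for $w\le1/30$.

For the Dirichlet mechanism, put $r_a=k\pi(a\mid s)\ge4$. Take $\xi_a=G_a/r_a$ with independent $G_a\sim\mathrm{Gamma}(r_a,1)$. Then $\mathbb E\xi_a=1$ and

$$
\mathbb E(\xi_a-1/\xi_a)^2=\frac1{r_a}+\frac{3r_a-2}{(r_a-1)(r_a-2)}\le\frac8{r_a}\le\frac 8{k\eta}.\qquad∎
$$

**Proof of Lemma 5.** Give the edge $(j,j+1)$ conductance $e^{S_j}$. Put $A=\sum_{j<n}e^{-S_j}$ and $B=\sum_{n\le j<2n}e^{-S_j}$. The gambler's ruin formula gives

$$
\mu=\frac{A-B}{A+B}=\tanh\Big(\frac12\log\frac AB\Big).
$$

Both $\log A$ and $\log B$ are $1$-Lipschitz functions of $S$ in the maximum norm, which proves the first claim. Comparing with $S=0$ also gives $|\mu|\le S^*:=\max_j|S_j|$. The reflection $x_i\mapsto-x_{2n-i}$ negates $\mu$, so its law is symmetric.

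Since $n\alpha^2\le1$, Doob's inequality gives

$$
\mathbb E(S^*)^2\le Cn\alpha^2,\qquad\mathbb E(S^*)^4\le C(n\alpha^2)^2,\qquad\mathbb Ee^{2S^*}\le C .
$$

The mean exit time is at most the commute time between $n$ and $2n$. This equals $2B\sum_je^{S_j}\le4n^2e^{2S^*}$, whose mean is at most $Cn^2$.

It remains to bound $v$ from below. Extend $\mu$ to $x\in[-1,1]^{2n-1}$ by the same formula. For $n/2\le i\le n$,

$$
\partial_i\mu=\frac\alpha2(1-\mu^2)\,\frac{\sum_{j<i}e^{-S_j}}{A}\ge\frac\alpha4e^{-4S^*},
$$

because $1-\mu^2\ge e^{-2S^*}$ and the ratio is at least $\frac12e^{-2S^*}$. Moving $x_i$ within $[-1,1]$ changes $S^*$ by at most $2$. By Jensen's inequality,

$$
\mathbb E[x_i\mu]=\frac12\,\mathbb E\int_{-1}^1\partial_i\mu\,dx_i\ge\frac\alpha4e^{-4\mathbb ES^*-8}\ge c\alpha .
$$

The signs are orthonormal, so Bessel's inequality gives $v\ge\sum_i(\mathbb E[x_i\mu])^2\ge cn\alpha^2$. The upper bounds on $v$ and $\mathbb E\mu^4$ now follow from $|\mu|\le S^*$. ∎
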